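# A Doubly Exponential Lower Bound for First-Order Resolution on DQBF

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dependency quantified Boolean formula (DQBF) can be refuted by translating it into effectively propositional logic (EPR) and applying first-order resolution. Unlike the expansion calculi for DQBF, this method may use arbitrarily many variables in a clause. We construct false DQBFs with $n$ universal variables and $O(n^2)$ clauses whose EPR translations require first-order resolution refutations of size $2^{2^{\Omega(n)}}$. The bound holds for unrestricted dag-like refutations and is tight up to the constant in the top exponent. The same formulas have polynomial-size refutations with independent extension. We also show that such a bound cannot be inherited from the propositional expansion. Once a DQBF is given names for the cofactors of its Skolem functions, first-order resolution is exactly as strong as Extended Frege on the expansion, up to a polynomial and a singly exponential factor.

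## 1 Introduction

DQBFs extend quantified Boolean formulas (QBF) by listing, for each existential variable, the universal variables on which it may depend. Their truth problem is NEXPTIME-complete [14]. Expanding the universal variables gives a propositional formula of exponential size, and refuting it by brute force costs a second exponential. Unless NEXPTIME is closed under complement, no proof system refutes all false DQBFs in singly exponential size. Lower bounds beyond a single exponential therefore play the role for DQBF that superpolynomial lower bounds play for propositional logic.

Beyersdorff, Chew, Schmidt and Suda [3] determined which QBF resolution calculi remain sound and complete for DQBF. The strongest is their D-IR-calc, which they identify as a fragment of first-order resolution (FO-res) on the EPR translation of [17]. With $n$ universal variables, a line of D-IR-calc has at most $2^n$ ground instances, so resolution lower bounds for the expansion carry over. As observed in [3], full FO-res can also rename variables apart. A clause of exponential size may then have doubly exponentially many ground instances, and grounding yields no bound beyond a single exponential.

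Earlier work on this freedom has concentrated on speed-ups. Navarro and Voronkov [13] separated EPR resolution exponentially from ground resolution. Egly [8] showed that on QBFs first-order resolution simulates QU-resolution and IR-calc, and that with Skolem terms it is strictly stronger. Chew et al. [5] recently isolated a PSPACE-complete fragment of EPR that is closed under resolution. For some EPR clause sets lower bounds come cheaply: if each literal contains all variables of its clause, most general resolvents keep this property, and grounding applies. Translations of DQBFs do not have this form in general, and we know of no earlier superexponential lower bound for FO-res on them.

This paper proves a tight one. We give false DQBFs $\Phi_n$ with $n$ universal variables and $O(n^2)$ clauses whose smallest FO-res refutations have size $2^{2^{\Theta(n)}}$ (Theorem 9). Size counts clauses and literal occurrences. Nothing is assumed about the shape of the refutation or the number of variables in a clause. The formulas have polynomial-size refutations in the independent extension calculus of Chew and Peitl [6], so the gap between the two systems is doubly exponential.

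We first show why a new method is needed. Let $\Phi^+$ be $\Phi$ together with names for the cofactors of its Skolem functions. In the expansion this merely gives each variable a few synonyms. Yet for every false $\Phi$, FO-res on $\Phi^+$ is equivalent to Extended Frege on the expansion of $\Phi$, up to a polynomial and a factor $2^{O(|\Phi|^3)}$ (Theorem 4). A bound like ours for formulas of the form $\Phi^+$ would thus give superpolynomial lower bounds for Extended Frege. Table 1 summarises the separations.

| | D-IR-calc | FO-res | independent extension |
|---|---|---|---|
| $\Phi_n$ | $2^{2^{\Theta(n)}}$ | $2^{2^{\Theta(n)}}$ | $n^{O(1)}$ |
| $\Phi_n^+$ | $2^{2^{\Theta(n)}}$ | $2^{n^{O(1)}}$ | $n^{O(1)}$ |

*Table 1. Refutation sizes (Theorem 9 and Corollary 10).*

The expansions of our formulas are Tseitin formulas [18]. We use the familiar random restriction of formulas in which each variable is replaced by an exclusive or (see [2]), and we assign consistent parities to sums of equations in the spirit of Grigoriev [10]. The new part replaces the notion of width, since a first-order clause can have very wide instances that survive the restriction. We show that all surviving instances are sparse in a recursive sense. On sparse sets an iterated majority function is linear and commutes with substitutions. This gives an invariant that both resolution and instantiation preserve.

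## 2 Preliminaries

Clauses are sets of literals, and $\bot$ is the empty clause. A *DQBF* $\Phi$ has universal variables $Y=\{y_1,\dots,y_n\}$, existential variables $X$, a dependency set $Y_x\subseteq Y$ for each $x\in X$, and a CNF matrix. It is *true* if there are Skolem functions $\{0,1\}^{Y_x}\to\{0,1\}$ that satisfy the matrix under every assignment to $Y$. We write $|\Phi|$ for its number of symbols, including the dependency sets.

The clause set $\mathrm{EPR}(\Phi)$ is obtained by replacing each $x\in X$ by an atom $x(Y_x)$, replacing each $y\in Y$ by $p(y)$, and adding the units $p(1)$ and $\neg p(0)$. It is unsatisfiable exactly when $\Phi$ is false [3]. A *term* is a first-order variable or one of the constants $0,1$. To form the *expansion* $\mathrm{Exp}(\Phi)$, take all ground instances of these clauses, discard those containing $p(1)$ or $\neg p(0)$, and delete the remaining $p$-literals.

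As in [3], **FO-res** has two rules.

- *Instantiation:* from $C$ derive $C\sigma$, for any substitution $\sigma$ of terms for variables.
- *Resolution:* from $C_1\cup\{L\}$ and $C_2\cup\{\neg L\}$ derive $C_1\cup C_2$.

These rules simulate resolution with unification and factoring at polynomial cost. The *size* of a derivation is its number of clauses plus its number of literal occurrences. We write $\mathrm{fo}(\Phi)$ for the least size of a refutation of $\mathrm{EPR}(\Phi)$. Branching on all ground atoms gives $\mathrm{fo}(\Phi)\le 2^{O(|X|2^n)}|\Phi|^{O(1)}$.

Weakening and tautological axioms do not shorten refutations. Indeed, by induction every non-tautological line can be replaced by a subclause derived without them. Here one uses that a non-tautological resolvent of a tautology contains the other premise.

About D-IR-calc we need one fact, which is immediate from [3]: the ground instances of the lines of a refutation, at most $2^n$ per line, form a resolution refutation of the expansion.

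*Extended resolution* adds to propositional resolution the clauses of definitions $q\leftrightarrow L_1\wedge L_2$, for new variables $q$. Let $\mathrm{er}(F)$ be the least size of such a refutation of a CNF $F$. Extended resolution is polynomially equivalent to Extended Frege [7] and to Frege with the substitution rule [12].

A multigraph on $N$ vertices is *expanding* if at least $s$ edges leave each set of $s\le N/2$ vertices. Hypercubes are expanding. There is also a constant $\Delta$ such that loopless expanding multigraphs of degree at most $\Delta$ can be constructed in polynomial time for every $N$: take a standard expander family [11], repeat edges, and merge vertices to adjust $N$.

**Lemma 1.** *Deleting fewer than $N/3$ edges from an expanding multigraph on $N$ vertices leaves a component with more than $2N/3$ vertices.*

*Proof.* Otherwise some union of components has between $N/3$ and $2N/3$ vertices. At least $N/3$ edges leave it, and all of them were deleted. ∎

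## 3 Problems with lifting lower bounds from the expansion

Given $\Phi$, define $\Phi^+$ as follows. For all $x\in X$, $y\in Y_x$ and $b\in\{0,1\}$, add an existential variable $x_{y,b}$ with dependency set $Y_x\setminus\{y\}$, and add the two clauses expressing
$$(y=b)\rightarrow(x\leftrightarrow x_{y,b}).$$
In the expansion, the new clauses declare each new ground atom equivalent to one old ground atom. Identifying these atoms turns a D-IR-calc refutation of $\Phi^+$ of size $S$ into a resolution refutation of $\mathrm{Exp}(\Phi)$ of size at most $2^nS$.

We show that FO-res gains far more from the new clauses. Throughout this section we allow weakening and tautological axioms. The first gain is case analysis on variables.

**Lemma 2.** *Let $C$ be a clause over the predicates of $\mathrm{EPR}(\Phi)$ and let $v$ be a variable. Then $C$ has a derivation of size polynomial in $|C|$ and $n$ from $C\{v\mapsto0\}$, $C\{v\mapsto1\}$ and $\mathrm{EPR}(\Phi^+)$.*

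*Proof.* Instantiate $y$ by $0$ in one defining clause of $x_{y,0}$ and by $v$ in the other. Resolving them with each other and with $\neg p(0)$ gives
$$p(v)\vee\neg x(\dots0\dots)\vee x(\dots v\dots),$$
and likewise the clause with both $x$-literals negated. The other arguments can be any terms.

We derive $C\vee p(v)$. If $\neg p(v)\in C$, this is a tautology. Otherwise choose for each $L\in C\{v\mapsto0\}$ a preimage $L'\in C$. If $L\neq L'$, derive $p(v)\vee\neg L\vee L'$ by chaining at most $n$ of the clauses above, or by weakening $\neg p(0)$ if $L'=p(v)$. Resolve these clauses with $C\{v\mapsto0\}$ and weaken. Symmetrically we obtain $C\vee\neg p(v)$, and hence $C$. ∎

We want to store truth values in first-order variables and compute with them, much as Buss [4] simulates extension by renaming in Frege systems. Clauses provide no connectives, so the logic gates have to be found in the predicates of $\Phi$.

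Call $f\colon\{0,1\}^r\to\{0,1\}$ *tame* if one of the operations $\wedge$, $\vee$, ternary majority and ternary exclusive or, applied coordinatewise, preserves both $f^{-1}(0)$ and $f^{-1}(1)$. Otherwise $f$ is *wild*.

Take terms $z_e$ for $e\in\{0,1\}^4$, where $z_{0000}=0$, $z_{1111}=1$, and the others are distinct variables. The *gate* $G_f$ is the following set of at most $16^r$ literals. For each $b\in\{0,1\}$ and all $a^1,\dots,a^4\in f^{-1}(b)$, it contains the literal stating $f(z_{e_1},\dots,z_{e_r})=b$, where $e_i=(a^1_i,\dots,a^4_i)$. This is the classical construction of Geiger [9]; see also Schaefer [16].

**Lemma 3.** *There are $2^{O((r+1)^2)}$ tame functions of $r$ variables. If $f$ is wild, the Boolean assignments satisfying all literals of $G_f$ are exactly the four projections $z_e=e_j$, $1\le j\le4$.*

*Proof.* Sets closed under majority are defined by 2-CNFs. Nonempty sets closed under ternary exclusive or are affine subspaces. This bounds the number of functions of these two kinds.

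Suppose that $f$ is not constant and both preimages are closed under $\wedge$. The preimage that avoids $0^r$ has a least element, which has a $1$ in some coordinate $i$. So $f$ is constant where coordinate $i$ is $0$, and its other cofactor is again of this kind. Hence $f$ is a decision list, and there are $2^{O((r+1)^2)}$ of those. The case of $\vee$ is dual.

An assignment satisfies $G_f$ exactly when $e\mapsto z_e$ is an idempotent operation preserving both preimages. By Post's classification [15], every clone of idempotent Boolean operations that contains a non-projection contains one of our four operations. For wild $f$ only the projections remain. ∎

In the four solutions, the *inputs* $z_{0011},z_{0101}$ take all four pairs of values, and every Boolean function of the inputs appears as some $z_e$.

**Finding a gate.** Let $\Phi$ be false. We build a decision tree on the ground atoms. For each $x\in X$ in turn, query the atoms $x(a)$ in lexicographic order. Move to the next predicate when the table of $x$ is exhausted, or when the answers contain the complete table of a wild function obtained by fixing an initial segment of the arguments.

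While the queries to an $r$-ary predicate continue, the answered positions split into at most $r$ such subcubes, each carrying a tame function. By Lemma 3 there are $2^{O((r+1)^3)}$ such states. The whole tree therefore has $2^{O(|\Phi|^3)}$ nodes.

For a set $K$ of literals, let $\neg K$ be the clause of their complements. It suffices to derive $\neg\Gamma$ for the set $\Gamma$ of answers at each leaf, because these clauses resolve along the tree to $\bot$. If no wild function was found, $\Gamma$ assigns all atoms, and $\neg\Gamma$ is a weakening of a clause of $\mathrm{Exp}(\Phi)$. Otherwise $\Gamma$ contains the table of a wild $f$. We can then write $G_f$ with a predicate of $\Phi$ whose initial arguments are constants.

**Simulating extension.** Fix such a leaf and a smallest extended resolution refutation of $\mathrm{Exp}(\Phi)$. To each of its variables $q$ we assign a term $v_q$ and a set $D_q$ of literals.

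1. If $q$ is a ground atom assigned by $\Gamma$, then $v_q$ is its value and $D_q=\emptyset$.
2. If $q=x(a)$ is not assigned by $\Gamma$, the queries to $x$ stopped early. Constant functions are tame, so $\Gamma$ contains literals $x(a^+)$ and $\neg x(a^-)$. Take a fresh copy of $G_f$ with both inputs equal to a new variable $v_q$, and let $\bar v_q$ be its variable $z_{1100}$. Choose tuples $u^+,u^-$ over $\{0,1,v_q,\bar v_q\}$ that become $a,a^-$ when $(v_q,\bar v_q)=(1,0)$, and $a^+,a$ when $(v_q,\bar v_q)=(0,1)$. Let $D_q$ consist of the gate, $x(u^+)$ and $\neg x(u^-)$.
3. If $q$ is an extension variable defined from the variables $q_1,q_2$, let $D_q$ be a fresh copy of $G_f$ with inputs $v_{q_1},v_{q_2}$. Let $v_q$ be the variable $z_e$ that computes the defining function.

Each $D_q$ has $O(1)$ variables. By Lemma 3, every ground instance of $D_q$ contains the complement of a literal of $\Gamma$, apart from the following *correct* instances.

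- In case 2 there are two. One has $v_q=1$ and consists of $q$ and literals of $\Gamma$. The other has $v_q=0$ and consists of $\neg q$ and literals of $\Gamma$.
- In case 3 there is one for each assignment to the variables among the inputs. It is a subset of $\Gamma$ and gives $v_q$ the defined value.

Put $K=\Gamma\cup\bigcup_qD_q$, and let $C^p$ result from $C$ by replacing each $q$ by $p(v_q)$. We derive $\neg K\vee C^p$ for every line $C$ of the refutation. Consider first the clauses
$$\neg\Gamma\vee\neg D_q\vee\neg L\vee L^p\qquad\text{and}\qquad\neg\Gamma\vee\neg D_q\vee C^p,$$
where $L$ is a literal on a ground atom $q$, and $C$ is a defining clause of an extension variable $q$, respectively. These clauses have $O(1)$ variables. Each of their ground instances is a tautology or contains $p(1)$ or $\neg p(0)$. So Lemma 2 derives them. The second kind handles the extension clauses. The first kind converts the clauses of $\mathrm{Exp}(\Phi)$ literal by literal. Resolution steps are copied, and we arrive at $\neg K$.

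Now remove the sets $D_q$, starting with the extension variables in reverse order. Suppose we have $\neg K'\vee\neg D_q$, where $K'$ is the union of $\Gamma$ and the other remaining sets. In case 3, the correct instances give $(\neg K')\tau$ for every assignment $\tau$ to the variables among the inputs, and Lemma 2 gives $\neg K'$. In case 2, they give $\neg K'\vee\neg q$ and $\neg K'\vee q$, which resolve to $\neg K'$. We end with $\neg\Gamma$. The derivation has size polynomial in $2^{|\Phi|}$ and $\mathrm{er}(\mathrm{Exp}(\Phi))$.

**The converse.** Take an FO-res refutation of $\mathrm{EPR}(\Phi^+)$ and read its first-order variables as propositional variables. Translate $p(v)$ as $v$, translate $x(s)$ as $\bigvee_a(s=a\wedge x(a))$, and translate $x_{y,b}(s)$ like the $x$-atom with $b$ inserted in position $y$. For each line $C$, with translation $C^*$, we prove $\mathrm{Exp}(\Phi)\to C^*$.

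For an axiom this takes a case distinction over $2^n$ assignments. Resolution is a propositional inference. Instantiation is a substitution for variables that do not occur in $\mathrm{Exp}(\Phi)$. The result is a proof of $\neg\mathrm{Exp}(\Phi)$ in Frege with substitution. Together the two simulations give the following.

**Theorem 4.** *There is a constant $c$ such that every false DQBF $\Phi$ satisfies*
$$\mathrm{fo}(\Phi^+)\le\bigl(2^{|\Phi|^3}\,\mathrm{er}(\mathrm{Exp}(\Phi))\bigr)^c\quad\text{and}\quad\mathrm{er}(\mathrm{Exp}(\Phi))\le\bigl(2^{|\Phi|}\,\mathrm{fo}(\Phi^+)\bigr)^c.$$

Short of proving Extended Frege lower bounds, a superexponential lower bound for FO-res must therefore distinguish $\Phi$ from $\Phi^+$, whose expansions differ only by synonyms.

## 4 A doubly exponential lower bound

In this section, sums of bits are taken modulo 2. Finite sets are identified with their indicator vectors over $\mathbb F_2$.

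### 4.1 The formulas

The underlying contradiction is
$$g_1+\dots+g_n=y_1\cdots y_n,\qquad\text{where $g_i$ does not depend on $y_i$.}$$
Summing over all assignments gives $0=1$. For $n=2$ this is, up to negations, the formula with which Balabanov, Chiang and Jiang [1] showed Q-resolution to be incomplete for DQBF. We encode the equation by means of expanders.

Let $m=66n$ and fix an expanding multigraph on $[m]$ of degree at most $\Delta$. The graph $H$ has *nodes* $[n]\times[m]$. Each *column* $\{i\}\times[m]$ carries a copy of the expander, and $(i,j)$ is joined to $(i+1,j)$ for $i<n$. We call the edges of $H$ *inner wires*. Each node also has one dangling wire, its *port*. *Layer* $i$ consists of the wires inside column $i$, the wires from column $i$ to column $i+1$, and the ports of column $i$.

The DQBF $\Phi_n$ has two existential variables $x_e,x'_e$ for each wire $e$. They depend on $Y$ if $e$ is an inner wire, and on $Y\setminus\{y_i\}$ if $e$ is a port in layer $i$. Fix a node $\nu_0$. For each node $\nu$ the matrix expresses
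$$\sum_{e\text{ at }\nu}(x_e+x'_e)=\begin{cases}y_1\cdots y_n&\text{if }\nu=\nu_0,\\0&\text{otherwise.}\end{cases}\tag{1}$$
For $\nu\neq\nu_0$ we take one clause forbidding each odd assignment to the variables on the left. For $\nu_0$ we take $C\vee y_i$ for each such clause $C$ and each $i$. We also take $C\vee\neg y_1\vee\dots\vee\neg y_n$ for each clause $C$ forbidding an even assignment at $\nu_0$.

There are $O(n^2)$ clauses and existential variables. The formula is false: in the sum of (1) over all nodes and all assignments to $Y$, every ground atom occurs twice, while the right-hand sides add up to $1$.

### 4.2 Small refutations are sparse

A *point* is a tuple of terms. A *line* in *direction* $i$ is a tuple with the symbol $*$ in position $i$ and terms elsewhere. A point is *on* a line if they agree outside the star. Tuples have length $n$ unless stated otherwise. A *valuation* $h$ maps all terms to $\{0,1\}$ and fixes the constants. It sends points to vertices of the hypercube and lines to edges. From now on, "edge" always refers to a hypercube.

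A *slot* is either a pair $(e,s)$ of an inner wire and a point, or a pair $(e,r)$ of a port in layer $i$ and a line in direction $i$. A slot has two atoms, obtained by applying $x_e$ and $x'_e$ to the terms of its tuple. It *occurs* in a clause if one of its atoms does.

The *star* of a line $r$ in a clause $C$ is the set of literals of $C$ in slots of the form $(e,r)$, or $(e,s)$ with $s$ on $r$. The line is *heavy* if its star involves at least $m/3=22n$ different wires of a single layer, and *light* otherwise. Let $R(C)$ be the set of heavy lines. Each literal lies in at most $n$ stars, so $|R(C)|\le n|C|$.

For each heavy line, fix $22n$ literals of its star on different wires of one layer, and erase their arguments. The resulting propositional literals, together with the direction of the line, form its *pattern*. The number of possible patterns is at most $n^25^{(\Delta+2)m}$. Fix an integer constant $d$, depending only on $\Delta$, such that this is at most $2^{(d-1)n}$ for all $n$. From now on $n=d\ell$ with $\ell$ large, and we cut tuples into *blocks* of length $\ell$.

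A *restriction* $\rho$ makes $p(1)$ true and $p(0)$ false. In each ground slot it assigns a value to one atom and leaves the other *free*. A pair $(C,h)$ is *alive* if $\rho$ makes no literal of the ground clause $Ch$ true.

For a line $f$ of length $\ell$, write $\varphi\preceq f$ if $\varphi=f$ or $\varphi$ is a point on $f$. For a set $R$ of points and lines of length $k\ell$, where $k\geq1$, its *section* at $f$ is
$$R_f=\{w:(\varphi,w)\in R\text{ for some }\varphi\preceq f\}.$$

**Definition 5.** Let $R$ be a set of points and lines of length $k\ell$. For $k=0$ it is *$h$-sparse* if it is empty. For $k\ge1$ it is *$h$-sparse* if there is a set $B$ of fewer than $2^\ell/3$ edges of $\{0,1\}^\ell$ such that $R_f$ is $h$-sparse for every line $f$ with $h(f)\notin B$.

Subsets of sparse sets are sparse. The exceptional set for $R_f$ may depend on $f$ itself, and not only on $h(f)$. For this reason a sparse set can have a very large image under $h$.

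**Lemma 6.** *Let $\lambda=\lfloor2^\ell/(7\ell n)\rfloor$, and let $\mathcal C$ be a family of clauses with at most $2^\lambda$ literal occurrences in total. There is a restriction such that $R(C)$ is $h$-sparse whenever $C\in\mathcal C$ and $(C,h)$ is alive.*

*Proof.* Choose the assigned atom and its value uniformly and independently in each ground slot. A propositional literal gives a ground literal at each vertex of $\{0,1\}^n$. A pattern *fits* an edge of its direction if each of its literals, at one endpoint at least, is not made true by $\rho$. If $(C,h)$ is alive and $r\in R(C)$, then the pattern of $r$ fits $h(r)$.

A ground literal is made true with probability $1/4$. So a fixed pattern fits a fixed edge with probability at most
$$(15/16)^{22n}\le4^{-n}.$$
Different edges of one direction have no common endpoint. Whether patterns fit them therefore depends on disjoint sets of ground slots.

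Say that a line is *below* $f_1,\dots,f_j$ if its first $j$ blocks $\varphi_1,\dots,\varphi_j$ satisfy $\varphi_q\preceq f_q$ for all $q\le j$. We claim that some $\rho$ has the following two properties.

**(A)** No pattern fits $d$ different edges.

**(B)** Let $C\in\mathcal C$, let $f_1,\dots,f_j$ be lines of length $\ell$ with $0\le j<d$, let $i$ be a direction, and let $Q$ be a subcube of $\{0,1\}^n$. Let $\mathcal P$ be the set of patterns of the heavy lines of $C$ in direction $i$ below $f_1,\dots,f_j$. If each member of $\mathcal P$ fits some edge in $Q$, then there is a set of at most $\lambda$ edges in $Q$ such that each member of $\mathcal P$ fits one of them.

Property (A) fails with probability at most $2^{(d-1)n}(2^n4^{-n})^d=2^{-n}$.

For (B), fix the data and an order on $\mathcal P$. Given distinct edges $\varepsilon_1,\dots,\varepsilon_\lambda$ of direction $i$, let $P_q$ be the first pattern in $\mathcal P$ that fits none of $\varepsilon_1,\dots,\varepsilon_{q-1}$. Call the sequence *greedy* if every $P_q$ exists and fits $\varepsilon_q$. The pattern $P_q$ is determined by the part of $\rho$ at the earlier edges. Hence a fixed sequence is greedy with probability at most $4^{-n\lambda}$. If (B) fails for our data, a greedy sequence exists. There are at most $2^{n\lambda}$ sequences, so this has probability at most $2^{-n\lambda}$.

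Only data with $\mathcal P\ne\emptyset$ matter. The clauses of $\mathcal C$ have at most $n2^\lambda$ heavy lines in total. Each is below at most $(\ell+1)^d\le2^n$ sequences, and there are $3^n$ subcubes. So (B) fails with probability at most $n2^\lambda6^n2^{-n\lambda}=o(1)$. This proves the claim.

Fix such a $\rho$ and an alive pair $(C,h)$ with $C\in\mathcal C$. For lines $f_1,\dots,f_j$ put
$$Q=h(f_1)\times\dots\times h(f_j)\times\{0,1\}^{(d-j)\ell}.$$
We prove the following by downward induction on $j$: *if the pattern of each heavy line below $f_1,\dots,f_j$ fits at least $j$ edges not contained in $Q$, then the iterated section $R(C)_{f_1\dots f_j}$ is $h$-sparse.* The case $j=0$ is the lemma.

For $j=d$ there is no such heavy line, by (A), so the section is empty.

Let $j<d$. The pattern of each heavy line $r$ below $f_1,\dots,f_j$ fits the edge $h(r)\subseteq Q$. Applying (B) in every direction gives a set $U$ of at most $n\lambda$ edges in $Q$ such that each of these patterns fits a member of $U$. Let $B$ consist of the edges of $\{0,1\}^\ell$ that contain block $j+1$ of an endpoint of a member of $U$. Then $|B|\le2n\lambda\ell<2^\ell/3$.

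If $h(f_{j+1})\notin B$, the subcube belonging to $f_1,\dots,f_{j+1}$ is disjoint from all members of $U$. Each of our patterns then fits $j+1$ edges not contained in that subcube. By induction the section at $f_{j+1}$ is $h$-sparse, as Definition 5 requires. ∎

### 4.3 Iterated majority is linear on sparse sets

A *chain* $z$ is a finite set of points of length $k\ell$. Its *boundary* $\partial z$ is the set of lines that carry an odd number of its points. Put
$$Z(R)=\{z:\partial z\subseteq R\},$$
which is a vector space. Substitutions act linearly on chains and on finite sets of lines, so equal images cancel in pairs. We have $\partial(z\sigma)=(\partial z)\sigma$, since this holds for a single point. Let $\chi_h(z)$ be the parity of the number of points of $z$ that $h$ maps to the all-ones tuple.

We define a bit $\mathrm{maj}_h(z)$ by recursion on $k$. For $k=0$ it is $1$ exactly if $z$ is nonempty. For $k\ge1$ put
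$$z_\varphi=\{w:(\varphi,w)\in z\},\qquad F_z(a)=\sum_{\varphi:\,h(\varphi)=a}\mathrm{maj}_h(z_\varphi)\quad\text{for }a\in\{0,1\}^\ell.$$
Let $\mathrm{maj}_h(z)=1$ exactly if $F_z(a)=1$ for more than half of all $a$. The empty chain gets the value $0$, so the sums are finite. For $k\ge1$, a chain consisting of a single point also gets the value $0$.

**Lemma 7.** *Let $R$ be $h$-sparse.*

*(a) If $z\subseteq R$, then $\mathrm{maj}_h(z)=0$.*

*(b) The function $\mathrm{maj}_h$ is linear on $Z(R)$.*

*(c) Let $\sigma$ be a substitution and put $h'(v)=h(v\sigma)$. If $r\sigma\in R$ for all $r\in\partial z$, then $z\sigma\in Z(R)$ and $\mathrm{maj}_h(z\sigma)=\mathrm{maj}_{h'}(z)$.*

*(d) If $\partial z=\emptyset$, then $\mathrm{maj}_h(z)=\chi_h(z)$.*

*Proof.* We use induction on $k$. The case $k=0$ is immediate. Let $k\ge1$ and take $B$ from Definition 5. By Lemma 1, deleting $B$ from the hypercube leaves a component $W$ with more than two thirds of the vertices. Call a line $f$ *good* if $h(f)\notin B$. Every vertex of $W$ is on an edge outside $B$, so every point $\varphi$ with $h(\varphi)\in W$ is on a good line.

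(a) If $\varphi$ is on a good line $f$, then $z_\varphi\subseteq R_f$, and $\mathrm{maj}_h(z_\varphi)=0$ by induction. So $F_z$ vanishes on $W$.

(b) Let $z\in Z(R)$ and let $f$ be good. For $\varphi$ on $f$ we have $z_\varphi\in Z(R_f)$. Moreover
$$\sum_{\varphi\text{ on }f}z_\varphi=\{w:(f,w)\in\partial z\}\subseteq R_f.$$
By (a) and (b) for $R_f$, it follows that $\sum_{\varphi\text{ on }f}\mathrm{maj}_h(z_\varphi)=0$.

Let $\{a,a'\}$ be an edge outside $B$. The lines that $h$ maps to this edge partition the points that $h$ maps to $a$ or $a'$. Summing over these lines gives $F_z(a)=F_z(a')$. So $F_z$ is constant on $W$, and
$$\mathrm{maj}_h(z)=\sum_{\varphi:\,h(\varphi)=a}\mathrm{maj}_h(z_\varphi)\qquad\text{for all }z\in Z(R),\ a\in W.\tag{2}$$
For a fixed $a\in W$, each summand is linear in $z\in Z(R)$ by induction.

(c) We have $\partial(z\sigma)=(\partial z)\sigma\subseteq R$. Let $R'$ be the set of points and lines that $\sigma$ maps into $R$. The substitution maps $R'_f$ into $R_{f\sigma}$, and $h'(f)=h(f\sigma)$. An induction on $k$ therefore shows that $R'$ is $h'$-sparse, with the same set $B$. Fix $a\in W$. Since $z\in Z(R')$, equation (2) gives
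$$\mathrm{maj}_{h'}(z)=\sum_{\psi:\,h(\psi)=a}\ \sum_{\varphi:\,\varphi\sigma=\psi}\mathrm{maj}_{h'}(z_\varphi).$$
Each such $\psi$ is on a good line $g$. If $\varphi\sigma=\psi$, then $\sigma$ maps every line of $\partial z_\varphi$ into $R_g$. By (c) and (b) for $R_g$, the inner sum equals
$$\mathrm{maj}_h\Bigl(\sum_{\varphi:\,\varphi\sigma=\psi}z_\varphi\sigma\Bigr)=\mathrm{maj}_h\bigl((z\sigma)_\psi\bigr).$$
Now apply (2) to $z\sigma$.

(d) Apply (2) with $R=B=\emptyset$ and $a=1^\ell$. Every $z_\varphi$ has empty boundary, so the claim follows by induction. ∎

### 4.4 An invariant for both rules

A *combination* $T$ is a finite set of pairs $(s,\nu)$, where $s$ is a point of length $n$ and $\nu$ is a node. The pair stands for equation (1) at $\nu$, with $s$ substituted for $Y$. Let $\partial T$ be the set of slots that appear in an odd number of these equations. Substitutions again act linearly and commute with $\partial$. A clause *supports* $T$ if every slot of $\partial T$ occurs in it.

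Put $T_s=\{\nu:(s,\nu)\in T\}$. Let $\overline T$ be the chain of those $s$ for which $T_s$ contains more than half of the nodes. Define
$$\Lambda_h(T)=\chi_h(\{s:\nu_0\in T_s\})+\mathrm{maj}_h(\overline T).$$
The first term is the sum of the right-hand sides of the equations in $T$ under $h$. Informally, we pretend that one equation at a typical place has its right-hand side flipped, and the second term says whether $T$ contains that equation.

**Lemma 8.** *Let $R(C)$ be $h$-sparse.*

*(a) The function $\Lambda_h$ is linear on the combinations supported by $C$.*

*(b) If $C=C'\sigma$ and $C'$ supports $T$, then $\Lambda_h(T\sigma)=\Lambda_{h'}(T)$, where $h'(v)=h(v\sigma)$.*

*(c) If $\partial T=\emptyset$, then $\Lambda_h(T)=0$.*

*Proof.* Let $r$ be a light line of $C$. Delete from $H$ the inner wires involved in the star of $r$. Fewer than $m/3$ wires are deleted in each layer. By Lemma 1, each column keeps a connected set of more than $2m/3$ nodes. The sets in neighbouring columns have more than $m/3$ rows in common, so a remaining wire joins them. Thus one component $H_r$ contains more than two thirds of every column.

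Let $C$ support $T$, and let $s$ be on $r$. An inner wire $e$ that leaves $T_s$ has $(e,s)\in\partial T$, so it was deleted. Hence $T_s$ contains $H_r$ or is disjoint from it, and
$$s\in\overline T\iff\nu\in T_s\qquad\text{for all }\nu\in H_r.\tag{3}$$
Let $i$ be the direction of $r$. Choose $\nu\in H_r$ in column $i$ whose port $e$ is not involved in the star of $r$. Then $(e,r)\notin\partial T$, which means that an even number of points $s$ on $r$ have $\nu\in T_s$. By (3), $r\notin\partial\overline T$. Without using sparseness, we have shown that
$$\overline T\in Z(R(C))\qquad\text{whenever $C$ supports $T$.}\tag{4}$$

Call a point *buried* if all lines through it are heavy in $C$. For a buried point $s$ we have $\{s\}\in Z(R(C))$ and $\mathrm{maj}_h(\{s\})=0$. By Lemma 7(b), changing a chain of $Z(R(C))$ at finitely many buried points does not change $\mathrm{maj}_h$.

The first term of $\Lambda_h$ clearly satisfies (a) and (b), so for these we consider only the second.

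(a) Let $C$ support $T$ and $T'$. By (3), the chains $\overline{T+T'}$ and $\overline T+\overline{T'}$ differ only at buried points. Apply (4) and Lemma 7(b).

(b) The substitution $\sigma$ maps heavy lines of $C'$ to heavy lines of $C$. By (4) for $C'$ and Lemma 7(c), we get $\overline T\sigma\in Z(R(C))$ and $\mathrm{maj}_h(\overline T\sigma)=\mathrm{maj}_{h'}(\overline T)$. It remains to show that $\overline T\sigma$ and $\overline{T\sigma}$ agree at every point $s$ that is on a light line $r$ of $C$.

Let $s'\sigma=s$. If an inner wire $e$ leaves $T_{s'}$, then $(e,s')$ occurs in $C'$, and so $(e,s)$ occurs in $C$. Hence $T_{s'}$ contains $H_r$ or is disjoint from it. The same then holds for $(T\sigma)_s=\sum_{s'\sigma=s}T_{s'}$. All these majorities can therefore be read off at one node of $H_r$, which gives the agreement.

(c) Since $H$ is connected, each $T_s$ is empty or contains all nodes. So $\overline T=\{s:\nu_0\in T_s\}$. The empty clause supports $T$, so $\partial\overline T=\emptyset$ by (4). The two terms of $\Lambda_h(T)$ now cancel by Lemma 7(d). ∎

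Suppose now that $\mathrm{EPR}(\Phi_n)$ has a refutation of size at most $2^{\lambda-1}$. Let $\mathcal C$ consist of its clauses, together with $C\cup\{L\}$ for each resolution step with conclusion $C$ and pivot $L$. This family has at most $2^\lambda$ literal occurrences. Take $\rho$ from Lemma 6.

Let $(C,h)$ be alive, with $C$ not a tautology. The *free atom* of a slot $\alpha$ is the one whose image under $h$ is left free by $\rho$. Call $\alpha$ *open* if its free atom occurs in $C$. For an open slot, let $\gamma(\alpha)$ be the sum of two bits: the value of the free atom that falsifies its literal in $C$, and the value that $\rho$ assigns in the ground slot $h(\alpha)$. A *witness* for $(C,h)$ is a combination $T$ such that all slots of $\partial T$ are open and
$$\sum_{\alpha\in\partial T}\gamma(\alpha)=\Lambda_h(T)+1.\tag{5}$$
A witness is supported by $C$. A witness for a subclause of $C$ is also a witness for $C$.

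We show by induction along the refutation that *every alive pair $(C,h)$, with $C$ a non-tautological clause of the refutation, has a witness.*

**Axioms.** The units $p(1)$ and $\neg p(0)$ are never alive. Let $C$ belong to the node $\nu$, and take $T=\{((y_1,\dots,y_n),\nu)\}$. Then $\overline T=\emptyset$, so $\Lambda_h(T)$ is the right-hand side of (1) under $h$.

Both atoms of each slot in $\partial T$ occur in $C$, and $\rho$ falsifies those literals of $Ch$ that it assigns. So the slots are open, and the sum in (5) is the parity of the assignment that $C$ forbids. The $p$-literals of $Ch$ are false, so this parity differs from the right-hand side of (1).

**Instantiation.** Let $C=C'\sigma$ and put $h'(v)=h(v\sigma)$. Then $C'$ is not a tautology and $(C',h')$ is alive, so this pair has a witness $T$. The substitution maps each open slot of $(C',h')$ to an open slot of $(C,h)$ with the same value of $\gamma$. Since $\partial(T\sigma)=(\partial T)\sigma$, the left-hand side of (5) is unchanged when we pass to $T\sigma$. By Lemma 8(b), so is the right-hand side.

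**Resolution.** Let $C=C_1\cup C_2$ be derived from $C_1\cup\{L\}$ and $C_2\cup\{\neg L\}$. If $L$ or $\neg L$ belongs to $C$, one premise is a subclause of $C$, and we are done. Otherwise neither premise is a tautology. If $\rho$ assigns $Lh$, then one premise is alive under $h$. The pivot is not a free atom, so the witness of that premise serves for $C$.

In the remaining case, the atom of $L$ is the free atom of its slot $\alpha$, and both premises are alive. Let $T_1,T_2$ be their witnesses. If $\alpha\notin\partial T_i$ for some $i$, then $T_i$ serves for $C$. Otherwise $\alpha$ cancels in $\partial(T_1+T_2)$, and all remaining slots are open in $C$. The two premises give $\alpha$ different values of $\gamma$, and they agree with $C$ on their other open slots. Hence
$$\sum_{\beta\in\partial(T_1+T_2)}\gamma(\beta)=(\Lambda_h(T_1)+1)+(\Lambda_h(T_2)+1)+1=\Lambda_h(T_1+T_2)+1.$$
The last step is Lemma 8(a) for the clause $C\cup\{L\}\in\mathcal C$, which is alive under $h$ and supports both combinations. So $T_1+T_2$ is a witness.

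This completes the induction. The empty clause is alive under every valuation, so it has a witness $T$. It has no open slots, so $\partial T=\emptyset$. By Lemma 8(c), equation (5) reads $0=1$. Thus no refutation has size at most $2^{\lambda-1}$. Since $\ell=n/d$, we have $\lambda=2^{\Omega(n)}$. With the upper bound of Section 2 we arrive at our main result.

**Theorem 9.** *The false DQBFs $\Phi_n$ are constructible in polynomial time and have $n$ universal variables, $O(n^2)$ existential variables and $O(n^2)$ clauses. For $n$ ranging over the multiples of the constant $d$,*
$$\mathrm{fo}(\Phi_n)=2^{2^{\Theta(n)}}.$$

### 4.5 Separations

The expansion of $\Phi_n$ is a Tseitin formula on a multigraph of bounded degree. Extended Frege refutes it in size $2^{O(n)}$ by adding up the equations. So $\mathrm{fo}(\Phi_n^+)\le2^{n^{O(1)}}$ by Theorem 4. On the other hand, Theorem 9 implies that the expansion requires resolution size $2^{2^{\Omega(n)}}$. By the observation at the start of Section 3, this bound holds for D-IR-calc on both $\Phi_n$ and $\Phi_n^+$.

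The system IndExtFrege+∀red of Chew and Peitl [6] adds two rules to Frege. *Reduction* replaces a universal variable by a constant in a line whose existential variables do not depend on it. *Independent extension* defines a new variable under a possibly empty conjunction of universal literals. The new variable inherits the dependencies of its definition, except for the variables in the condition.

In this system, let $g_i$ name the sum of all port variables of layer $i$. Adding the equations (1) gives, for $j=1$, the line
$$g_j+\dots+g_n=y_j\cdots y_n,\tag{6}$$
where each $g_i$ depends only on $\{y_j,\dots,y_n\}\setminus\{y_i\}$.

To pass from $j$ to $j+1$, define $g_i^b$ by $(y_j=b)\to(g_i^b\leftrightarrow g_i)$, for $i>j$ and $b\in\{0,1\}$. From (6) we derive
$$(y_j=b)\to\bigl(g_j+g^b_{j+1}+\dots+g^b_n=b\,y_{j+1}\cdots y_n\bigr).$$
No existential variable in this line depends on $y_j$, so reduction removes the condition. Add the two resulting equations, and take a name for $g_i^0+g_i^1$ as the new $g_i$. This gives (6) for $j+1$. After $n$ rounds, each of polynomial size, we reach $0=1$.

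**Corollary 10.** *Let $n$ range over the multiples of $d$. The formulas $\Phi_n$ have polynomial-size refutations in IndExtFrege+∀red and require size $2^{2^{\Omega(n)}}$ in FO-res. The formulas $\Phi_n^+$ have FO-res refutations of size $2^{n^{O(1)}}$ and require size $2^{2^{\Omega(n)}}$ in D-IR-calc.*

We remark that Lemma 6 counts literal occurrences, so Theorem 9 bounds the size of a refutation and not its number of clauses. The theorem concerns the EPR translation. It does not cover the translation with Skolem terms from [8], or provers that introduce new predicate symbols. Corollary 10 shows that even very simple new predicates can remove one of the two exponentials.
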